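# Nearly Tight Worst-Case Cost Complexity of Proactive Learning with Persistent Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

The known reduction from Proactive Learning to realizable active learning cleans a label by asking the same oracles repeatedly. This fails for *persistent* oracles, which never change an answer. We give nearly matching upper and lower bounds on the worst-case cost for every panel of independent persistent oracles with known prices and noise bounds.

We consider classes of at most $e^H$ hypotheses that are learnable from $N$ clean labels, at constant confidence, under distributions without heavy points. Both bounds are given by one formula, which involves only sequential tests on a single example. They differ by a logarithmic factor and a polylogarithmic change of $N$. The lower bound needs $H$ to be at least logarithmic and at most $N$, and its realizable algorithm uses exponentially many unlabeled examples.

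For $H=N$ and unit-price oracles with noise bound $1/4$, the worst-case cost is $N^{2+o(1)}$ with up to $1.82\ln N$ oracles. The exponent then falls along an explicit curve, and equals $1$ from $6.96\ln N$ oracles on.

**Keywords:** Proactive Learning, Persistent Noise, Cost Complexity, Lower Bounds

## 1 Introduction

### 1.1 Persistence Calls for Second Opinions

A proactive learner buys labels from $n$ oracles of different prices and reliabilities [Donmez & Carbonell, 2008]. Its theory began with [Yang & Carbonell, 2009], who run a realizable active learner and answer each of its $N$ requests by a sequential test, extending the single-oracle method of [Kääriäinen, 2006]. Let $v$ be the smallest ratio of price to squared bias among the oracles. Their cost is $nvN$ up to logarithms. With known noise rates, one can use the best oracle alone and drop the factor $n$.

That analysis assumes that an oracle errs independently each time it sees the same example. An annotator who misunderstands a document, a chess program of fixed depth and a coarse deterministic simulation all repeat their mistakes. Such noise is called persistent [Goldman et al., 1993]. It gives a strong reason to hire several oracles, since a second opinion must come from someone else. How many oracles are then needed, how should they be combined, and what does it cost to have too few?

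Earlier work covers two extremes. If a vote of the panel errs with probability well below $1/N$, the realizable algorithm can be run on the votes. With one oracle, one can use noise-tolerant versions of the splitting algorithm [Dasgupta, 2005, Balcan & Hanneke, 2012, Tosh & Hsu, 2020]. The inverse splitting index can be as large as $N$, so for $e^H$ hypotheses their worst-case guarantees are of order $NH$ or larger. We know of no published result that interpolates between these extremes with a matching lower bound.

We give such a result for all panels. Suppose we hold a default label for one example, and the default is wrong with probability $p$. Let $\kappa(p,N)$ be the least expected cost of bringing the error down to $1/N$, asking each oracle at most once. The worst-case cost is governed by

$$\Psi(N,H)=\inf_{0<p\le 1/2}\Big(N+\frac Hp\Big)\big(v+\kappa(p,N)\big). \tag{1}$$

With known noise bounds and no heavy points, we learn at cost $O(\Psi(100N,H))$. Conversely, for $H$ between a logarithmic quantity and $N$, some such problem is learnable from $\tilde O(N)$ clean labels and yet costs $\Omega(\Psi(N,H)/\ln N)$.

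The formula has three notable consequences for the worst case.

- A single persistent oracle with noise rate $N^{-0.99}$ is essentially no better than one with noise rate $1/4$.
- A panel too small for a reliable vote can still save a polynomial factor.
- A cheap oracle and an expert can together cost polynomially less than either alone.

Our learner combines two known ideas. It computes defaults by weighted majority under noisy feedback [Littlestone & Warmuth, 1994, Ben-David et al., 2009]. It also treats agreement and disagreement with a prediction asymmetrically, as does the filter of [Awasthi et al., 2017]. The lower bound hides useful examples behind addresses, in the spirit of cheat sheets [Aaronson et al., 2016], and passes to a small class by soft covering [Wyner, 1975, Cuff, 2016]. Its main new element is a chain of stages of doubling label density, in which decoding each stage costs enough to pay for all the information in the next.

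Section 2 defines the model. Section 3 gives the learner and Section 4 the lower bound. Section 5 evaluates the bounds for specific panels, and Section 6 discusses what remains open.

## 2 Formal Definition of Proactive Learning with Persistent Oracles

Let $\mathcal D$ be a distribution on a data space $\mathcal X$. Let $\mathcal F$ be a class of functions from $\mathcal X$ to $\{\pm1\}$ containing the target $f^*$. The error of $f$ is $\mathcal D(f\ne f^*)$.

Oracle $j$ has a price $c_j>0$ and a known noise bound $\alpha_j\in[0,1/2)$. The first time it is asked about a point $x$, it errs with probability $\alpha_j(x)\le\alpha_j$, independently of everything else. Afterwards it repeats that answer. The functions $\alpha_j(\cdot)$ are arbitrary and unknown. Write

$$\beta_j=1-2\alpha_j,\qquad \beta_{\min}=\min_j\beta_j,\qquad v=\min_j c_j/\beta_j^2 .$$

An **$(N,H,K)$-problem**, with $N,H,K\geq1$, consists of $\mathcal D$, $\mathcal F$, an accuracy $\epsilon$ and a realizable algorithm $\mathbf A$ such that:

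1. $\ln|\mathcal F|\le H$.
2. $\mathbf A$ draws a pool of $m$ independent points from $\mathcal D$ and requests the true labels of at most $N$ of them. For every target, it outputs a classifier of error at most $\epsilon$ with probability at least $9/10$.
3. Every point has probability at most $1/(Km)$.

Condition 3 is what we mean by having no heavy points. Some such condition is needed, since all oracles may be permanently wrong on a point of large mass.

The **cost complexity** of a problem is the infimum of the budgets $B$ for which some learner, never spending more than $B$, achieves error at most $\epsilon$ with probability at least $3/4$. This must hold for every target and all permitted noise functions. Unlabeled data are free.

A **test** $T$ receives a new point and a default label. It asks oracles adaptively, each at most once, sees whether they agree with the default, and returns a label. It may randomize. Let $e_0$ and $\kappa_0$ be its largest error probability and largest expected cost, over the permitted noise rates, when the default is right. Define $e_1$ and $\kappa_1$ likewise when the default is wrong. Set

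$$\kappa(p,N)=\min\big\{(1-p)\kappa_0+p\kappa_1\ :\ (1-p)e_0+pe_1\le 1/N\big\}, \tag{2}$$

with $\kappa=\infty$ if no test qualifies. This completes Definition (1). Returning the default is free, so $\kappa(1/N,N)=0$. For $N\ge2$ this gives

$$\Psi(N,H)\le 2NHv. \tag{3}$$

## 3 Default Based Proactive Learner

```
Default Based Proactive Learner (denoted as dProAL)
Input: A, a test T, a feedback rule, a rate b, a number of runs S
Initialize w(f) = 1 for all f in F
1. for i = 1, ..., S
2.     Start A on a fresh pool
3.     whenever A requests the label of a point x
4.         Let d be the w-weighted majority label of x
5.         Give A the label T(x, d)
6.         Get feedback y, and multiply w(f) by 1 - b if f(x) != y
7.     Let f_i be the output of A
8. Output f_i for a uniformly random i
```

We may assume that $\mathbf A$ never requests a point twice in one run, and stops after $N$ requests even if it receives wrong labels.

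The weights are kept from run to run, so only a bounded number of defaults are wrong in total. The test must almost never overrule a correct default. It may miss wrong defaults much more often, because each miss spoils only one run.

Choose $p$ for which the expression defining $\Psi(100N,H)$ is at most $\frac{34}{33}$ times its infimum, and write $\kappa=\kappa(p,100N)$. There are two settings.

- **(a)** If $p>1/(25N)$, let $T$ attain $\kappa$. The feedback is the output of $T$, and $b=1/2$.
- **(b)** If $p\le1/(25N)$, let $T$ return the default. The feedback is the answer of an oracle $j$ attaining $v$, and $b=\beta_j/2$.

In both settings let $S=1+\lfloor 200He_1/b^2\rfloor$. Abort if the cost is about to exceed $340\,\Psi(100N,H)$.

**Theorem 1.** *For every panel and every $(N,H,K)$-problem with $K\ge10^8NH^2/\beta_{\min}^4$, dProAL achieves error at most $\epsilon$ with probability at least $3/4$. Hence the cost complexity is at most $340\,\Psi(100N,H)$.*

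*Proof.* We first analyze an ideal process that never aborts and in which the oracles' answers are drawn anew for each run.

In setting (a), Definition (2) gives

$$e_0\le\frac1{50N},\qquad e_1\le\frac1{100Np}<\frac14,\qquad \kappa_0\le2\kappa,\qquad\kappa_1\le\frac\kappa p. \tag{4}$$

In setting (b), $e_0=0$ and $e_1=1$. In both settings, each feedback is correct with conditional probability at least $(1+b)/2$ given the past.

We count the wrong defaults. Let $Z=\sum_f w(f)/w(f^*)$, and let $q$ be the fraction of the weight that mislabels the current point. Correct feedback multiplies $Z$ by $1-bq$, and wrong feedback multiplies it by $1+bq/(1-b)$. The expected change of $\ln Z$ is therefore at most

$$-\frac{1+b}2\,bq+\frac{1-b}2\cdot\frac{bq}{1-b}=-\frac{b^2q}2 .$$

Initially $\ln Z\le H$, and always $\ln Z\ge0$. A wrong default requires $q\ge1/2$. Thus

$$\mathbb E[\text{number of wrong defaults}]\le 4H/b^2. \tag{5}$$

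We now prove correctness. By (5), the expected number of wrong labels given to $\mathbf A$ is at most $SNe_0+4He_1/b^2$. A run with no wrong label coincides with the realizable run on the same pool and random bits. So a uniformly random run fails with probability at most

$$\frac1{10}+Ne_0+\frac{4He_1}{b^2S}\le0.14 .$$

Next we bound the cost. In setting (a), $S\le1+8H/(Np)$. By (4) and (5), the expected cost is at most

$$2\kappa SN+16H\kappa/p\le 2N\kappa+32H\kappa/p.$$

In setting (b), $S\le801H/\beta_j^2$, so the cost is at most $801NHv\le33Hv/p$. In both cases the expected cost is at most $34\,\Psi(100N,H)$. By Markov's inequality, the budget is exceeded with probability at most $0.1$.

Finally, the real and ideal oracles can be coupled to agree unless some pool contains a point queried in an earlier run. By Condition 3 this has probability at most $S^2N/K$. That is at most $0.01$, since $S\le801H/\beta_{\min}^2$ in both settings. The three failure probabilities sum to $1/4$. □

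For a class of VC dimension $d$ and known $\mathcal D$, the weights can be placed on a cover of radius $1/(100Sm)$, whose log-size is $O(d\ln(100Sm))$ [Haussler, 1995]. With probability at least $0.99$, some member of the cover agrees with the target on all pools. The same bound then holds with $H=O(d\ln(2dm/\beta_{\min}))$ and confidence $0.74$.

## 4 Lower Bound for Every Panel

We show that no learner does much better. The hard data space consists of many groups, each a chain of stages. The exact labels of one stage give the address of the only informative points in the next. Clean labels allow a learner to walk through one group and identify the target. A noisy learner either stays in the first stages, where positive labels are rare, or pays to decode its way to denser ones. Either way it pays at least about $\Psi/H$ per unit of information.

**Theorem 2.** *There is a universal constant $C$ such that the following holds for every panel. Let $N\ge2$ be an integer and $L=\ln(Nn/\beta_{\min})$. Let $CL\le H\le N$, and let $K\le\exp(e^L)$ be a positive integer. Then some $(CNL^2,H,K)$-problem has cost complexity at least*

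$$B=\frac{\Psi(N,H)}{10^{10}\ln N}.$$

*This holds even for learners that may query any point of $\mathcal X$. In this problem, $1/\epsilon$ and $\ln m$ are at most $e^{O(L)}$.*

*Proof.* Write $\Psi=\Psi(N,H)$. By taking $C$ large, we may assume that $N$ and $H$ exceed any fixed constant. Every query costs at least $v\beta_{\min}^2$. So by (3), a learner with budget $B$ makes at most $Q=e^{2L}$ queries. Define

$$p_k=\frac{2^{k+2}}N,\qquad \theta_k=\frac{p_k\Psi}{10^5H}\qquad(k=1,\dots,s),$$

where $s$ is the last index with $p_s\le H/(2N)$. Then $p_s>H/(4N)$ and $s\le\log_2N$.

**Step 1: a potential for one label.** Consider a label that is positive with prior probability $p\in[8/N,1/2]$ and posterior probability $u$. Let

$$\psi_p(u)=\frac{4p^2}{u+p}-2p,\qquad \phi_p(u)=\frac{(u-p)^2}{u+p}=u-p+\psi_p(u).$$

Then $\psi_p(p)=0$ and $|\psi_p|\le2p$. Since $\mathbb Eu=p$, we have $\mathbb E\phi_p(u)=\mathbb E\psi_p(u)$.

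Let $D(u\|p)$ be the binary relative entropy. If $u\le3p$, then $D(u\|p)\le 2(u-p)^2/p\le8\phi_p(u)$. If $u>3p$, then $D(u\|p)\le u\ln(1/p)$ and $\phi_p(u)\ge u/3$. Hence

$$\mathbb E\,D(u\|p)\le3\ln N\cdot\mathbb E\,\psi_p(u). \tag{6}$$

Suppose oracle $j$ errs with probability exactly $\alpha_j$, and its answer $y$ moves the posterior from $u$ to $u'$. We claim that

$$\mathbb E[\psi_p(u')\mid u]-\psi_p(u)\le64p\beta_j^2\le 64p\,c_j/v. \tag{7}$$

If $\beta_j>1/2$, this follows from $|\psi_p|\le2p$. Otherwise Bayes' rule gives

$$|u'-u|=\frac{2\beta_ju(1-u)}{1+\beta_jy(2u-1)}\le4\beta_ju.$$

Since $\mathbb E[u'\mid u]=u$, the left side of (7) equals

$$4p^2\,\mathbb E\left[\frac{(u'-u)^2}{(u+p)^2(u'+p)}\,\Big|\,u\right]\le64p\beta_j^2 .$$

**Step 2: hard noise for each stage.** A *noise law* gives, for each true label, a distribution of the $n$ answers that is a mixture of permitted distributions. In the *exact* law, each oracle $j$ errs independently with probability $\alpha_j$.

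We claim that there are noise laws $\nu_1,\dots,\nu_s$, with $\nu_1$ exact, for which the following holds. If the default is $-1$ and the true label is $+1$ with probability $p_k$, then under $\nu_k$ every test satisfies

$$\mathbb P(\text{error})+\frac{\mathbb E[\text{cost}]}{N\theta_k}\ge\frac1N. \tag{8}$$

First suppose $\theta_k\le v/5000$. By (3) this includes $k=1$. Take the exact law, write $p=p_k$, and consider a test with error below $1/N\le p/8$. Its final posterior satisfies $\mathbb E\min(u,1-u)\le p/8$. Markov's inequality gives

$$\mathbb P\big(\min(u,1-u)\ge p/2\big)\le\tfrac14,\qquad \mathbb P(u>1-p/2)\le\tfrac23 .$$

So $u<p/2$ with probability at least $1/12$, and in that case $\phi_p(u)\ge p/6$. Thus $\mathbb E\psi_p(u)\ge p/72$. By (7) the expected cost is at least $v/4608\ge\theta_k$, which proves (8).

Now suppose $\theta_k>v/5000$. Since $N\le H/p_k$, Definition (1) gives

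$$v+\kappa(p_k,N)\ge \frac{p_k\Psi}{2H}=50000\,\theta_k.$$

Hence $\kappa(p_k,N)>\theta_k$. Every randomized test therefore has error above $1/N$, or expected cost above $\theta_k$, under some noise law. There are finitely many deterministic tests, the noise laws form a compact convex set, and the left side of (8) is bilinear. The minimax theorem supplies one law $\nu_k$ that satisfies (8) for all tests.

**Step 3: a random labeling.** Let

$$\ell=2\lceil6L\rceil,\qquad G=24s\ell N2^\ell,\qquad M=10(4K)^G.$$

The distribution $\mathcal D$ is uniform on the points $(g,k,z,r,i)$. Here $g\le M$ is a group, $k\le s$ a stage, $z\in\{0,1\}^\ell$ an address, $r\le\ell$ a row and $i\le24N$ a position. Each group has $G=e^{O(L)}$ points.

Draw independent bits $\xi(g,k,r,i)$, each equal to $1$ with probability $p_k$. Define the *live addresses* by

$$z(g,1)=0,\qquad z(g,k+1)_r=\bigoplus_i\xi(g,k,r,i).$$

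A point is *live* if $z=z(g,k)$. The labeling $f_\xi$ is $+1$ exactly on the live points whose bit is $1$. The labels of a group determine its bits, stage by stage.

Given the labels, each point of stage $k$ receives its answers independently according to $\nu_k$. This is a random choice of permitted noise functions, so a successful learner must succeed against it.

By averaging, it suffices to treat deterministic learners that never repeat a query and that respect the budget on every sequence of answers. Fix such a learner for Steps 4 to 6. For a sequence $\tau$ of queries and answers, let $P_\xi(\tau)$ be the probability that those queries receive those answers under $f_\xi$. This number does not depend on the learner.

**Step 4: an auxiliary experiment.** Generate the answers from two tables. The *live table* has one answer vector for each bit, drawn from $\nu_k$ given the corresponding label. The *dead table* has one answer vector for each point, drawn from $\nu_k$ given the label $-1$. In the real experiment, live points use the live table and all other points use the dead table.

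In the auxiliary experiment, only the first stage of each group is initially *open*. A query uses the live table only if its point is live and its stage is open. Once live-table queries in stage $k$ of a group have cost at least $\ell N\theta_k$, that stage is *cleared*. Its bits are then revealed to an observer, and the next stage opens.

The observer sees the transcript and the revealed bits, and so knows which table each query uses. Each observation concerns bits selected by the past, or comes from the independent dead table. The bits, together with their live-table entries, therefore remain independent under the observer's posterior. Below, $u$ denotes the observer's posterior for a bit.

The two experiments produce the same transcript unless the learner queries a live point in a stage that is not open. Call this a *lucky query*.

**Step 5: lucky queries are rare.** Consider a bit of stage $k$, and let $\sigma$ be the answers received about it so far. For a strategy that continues to ask about this bit, let

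$$Y=\min(u_{\rm final},1-u_{\rm final})+\frac{\text{additional cost}}{N\theta_k}.$$

Let $V(\sigma)$ be the maximum of $\mathbb E[e^{-Y}\mid\sigma]$ over all such strategies. We claim that

$$V(\emptyset)\le1-\frac1{3N}. \tag{9}$$

Given a strategy, stop it just before its cost would exceed $N\theta_k$, and output the more probable label. Let $Y'$ be the value of $Y$ for this test. Always $Y'\le3/2$, and either $Y'=Y$ or $Y>1$. So $Y'\le\frac32\min(Y,1)$. By (8), $\mathbb EY'\ge1/N$. Since $e^{-Y}\le1-\frac12\min(Y,1)$, Inequality (9) follows.

For a row $r$, let $E_r$ be the sum of $\min(u,1-u)$ over its bits. Call a stage *exposed* if, at some time when it is not cleared, at least $\ell/2$ of its rows have $E_r\le1$. Before its first live-table query a stage is not exposed, since then $E_r=24Np_k>1$.

Condition on the past just before that first query. Fix a set of $\ell/2$ rows, and consider

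$$\prod_{\text{bits in these rows}}V(\sigma)\exp\Big(-\frac{\text{cost spent on the bit}}{N\theta_k}\Big).$$

By independence and the definition of $V$, this is a nonnegative supermartingale, which we stop just before the bits are revealed. It has $12\ell N$ factors, so by (9) it starts at no more than $e^{-4\ell}$.

Stopping at once is a permitted strategy, so $V(\sigma)\ge e^{-\min(u,1-u)}$. If these rows witness exposure, the product is therefore at least $e^{-\ell/2-\ell}$. The maximal inequality and a union bound over sets of rows bound the probability of exposure by $2^\ell e^{-5\ell/2}\le e^{-\ell}$. At most $Q$ stages receive a query. So some stage is exposed with probability at most $Qe^{-\ell}$.

If a stage is not open, its predecessor is not cleared. The parities of the predecessor's rows are independent under the posterior. Each takes either value with probability at most $(1+e^{-2E_r})/2$, which is below $e^{-1/2}$ when $E_r>1$. Unless the predecessor is exposed, any given address is thus live with posterior probability at most $e^{-\ell/4}$. Consequently

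$$\mathbb P(\text{some query is lucky})\le Q\big(e^{-\ell}+e^{-\ell/4}\big)\le 2/N. \tag{10}$$

**Step 6: the budget buys little information.** Let $I$ be the mutual information between $\xi$ and the auxiliary transcript. The observer knows that transcript and has a product posterior. So (6) gives

$$I\le3\ln N\cdot\mathbb E\sum_{\text{bits}}\psi_{p_k}(u).$$

There are three contributions to this sum.

- Queries to first stages contribute at most $64p_1B/v\le1024HB/\Psi$ in expectation, by (7) and (3).
- Revealing a first stage changes the sum by at most $4p_1\cdot24\ell N$.
- Stage $k+1$ contributes zero unless stage $k$ is cleared, and then at most $2p_{k+1}\cdot24\ell N=96\ell Np_k$.

We may thus charge $192\ell Np_k$ to each cleared stage $k$. The learner has spent at least $\ell N\theta_k=\ell Np_k\Psi/(10^5H)$ on that stage. The charges total at most $192\cdot10^5HB/\Psi$, and so

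$$I\le 6\cdot10^7\ln N\cdot HB/\Psi\le H/100. \tag{11}$$

Let $P'_\xi$ be the law of the auxiliary transcript given $\xi$, and let $\bar P=\mathbb E_\xi P'_\xi$. Put $a_\tau=e^{H/4}\bar P(\tau)$.

The variable $\ln(P'_\xi(\tau)/\bar P(\tau))$ has mean $I$, and its negative part has mean at most $1$. It therefore exceeds $H/4$ with probability at most $4(I+1)/H$. By (10), the expected total variation distance between the real and auxiliary transcripts is at most $2/N$. Summing over the learner's complete transcripts, we obtain

$$\mathbb E_\xi\sum_\tau\big(P_\xi(\tau)-a_\tau\big)_+\le\frac{4(I+1)}H+\frac2N\le\frac18. \tag{12}$$

**Step 7: choosing the class.** Let $\mathcal F$ consist of $W=\lfloor e^H\rfloor$ independent draws of $f_\xi$. We need two properties.

The first is that for every sequence $\tau$ of at most $Q$ queries and answers, and every $a\ge0$,

$$\frac1W\sum_{f\in\mathcal F}\min(P_f(\tau),a)\ \ge\ \mathbb E_\xi\min(P_\xi(\tau),a)-ae^{-H/3}. \tag{13}$$

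The empirical distribution function of $W$ i.i.d. real variables is uniformly within $\eta$ of the true one, except with probability $2e^{-2W\eta^2}$ [Massart, 1990]. Apply this to $P_\xi(\tau)$ with $\eta=e^{-H/3}$, and integrate the tails from $0$ to $a$. This proves (13) for one $\tau$ and all $a$, except with probability $2\exp(-e^{H/3})$.

There are at most $(3n|\mathcal X|)^Q=\exp(e^{O(L)})$ sequences. Since $H\ge CL$, Inequality (13) holds for all of them with probability at least $0.9$.

For the second property, call a group *good* if no two of the $W$ draws have the same bits in its last stage. A given pair has the same bits there with probability

$$\big(1-2p_s(1-p_s)\big)^{24\ell N}\le e^{-6\ell H}.$$

By a union bound and Markov's inequality, at least $99\%$ of the groups are good with probability at least $0.9$.

Fix a class with both properties, and set $\epsilon=1/(4G)$. Its members are at distance at least $0.99/G>2\epsilon$ from each other. So the output on any transcript succeeds for at most one target. For every deterministic learner with budget $B$, the success probability on a uniformly random target is then at most

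$$\frac1W\sum_\tau a_\tau+\frac1W\sum_{f\in\mathcal F}\sum_\tau\big(P_f(\tau)-a_\tau\big)_+\ \le\ \frac{e^{H/4}}W+\frac18+e^{-H/12}\ <\ \frac14.$$

Here we used $\sum_\tau(P_f(\tau)-a_\tau)_+=1-\sum_\tau\min(P_f(\tau),a_\tau)$, followed by (13) and (12). Thus budget $B$ is insufficient.

**Step 8: the realizable algorithm.** Take $m=MG/K$, so that Condition 3 holds.

In a sample of Poisson size with mean $m/2$, the points appear independently, each with probability $1-e^{-1/(2K)}\ge1/(4K)$. By the choice of $M$, some group appears in full except with probability $e^{-10}$. The sample size exceeds $m$ with probability at most $2/m$. So a pool of size $m$ contains a full group with probability at least $0.99$.

The algorithm $\mathbf A$ picks a full group at random. By symmetry this group is uniformly distributed, so it is good with probability at least $0.99$. The algorithm reads the live points of stage $1$, computes the next address, and continues through stage $s$. In a good group this identifies the target. It uses $24s\ell N\le CNL^2$ labels. □

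## 5 How Many Oracles Are Enough

We now combine the two bounds. Fix $\alpha\in(0,1/2)$ and define

$$t_0=\frac1{D(1-\alpha\|\alpha)},\qquad t_1=\frac1{D(1/2\|\alpha)} .$$

For $t_0<t<t_1$, let $\rho_t\in(1/2,1-\alpha)$ solve $tD(\rho_t\|\alpha)=1$.

**Theorem 3.** *Consider $n\geq1$ oracles of unit price and noise bound $\alpha$, where $n/\ln N\to t\in[0,\infty)$ as $N\to\infty$. The largest cost complexity of an $(N,N,N^4)$-problem is $N^{\gamma(t)+o(1)}$, where*

$$\gamma(t)=\begin{cases}2,&t\le t_0,\\ 2-tD(\rho_t\|1-\alpha),&t_0<t<t_1,\\ 1,&t\ge t_1.\end{cases}$$

*Proof.* Apply Theorem 1, and apply Theorem 2 with both $N$ and $H$ replaced by $\lfloor N/\ln^3N\rfloor$. It remains to show that $\Psi(N',H')=N^{\gamma(t)+o(1)}$ whenever $N'$ and $H'$ are $N^{1+o(1)}$.

Here $v$ is constant, and $\kappa$ is either infinite or at most $n$. Let $p^*$ be the supremum of the $p\le1/2$ with $\kappa(p,N')<\infty$. Then $\Psi(N',H')=N^{1+o(1)}/p^*$ and $p^*\ge1/N'$. We find $p^*$ from the classical tradeoff between error exponents [Hoeffding, 1965]. Fix $\rho\in(\alpha,1-\alpha)$.

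Suppose $tD(\rho\|\alpha)>1$. Overrule the default when at least $\rho n$ oracles disagree with it. For all permitted noise rates, Chernoff's bound gives $e_0\le e^{-nD(\rho\|\alpha)}=o(1/N')$ and $e_1\le e^{-nD(\rho\|1-\alpha)}$. Hence

$$p^*\ge\min\big\{1/2,\ N^{tD(\rho\|1-\alpha)-1-o(1)}\big\}. \tag{14}$$

Suppose instead $tD(\rho\|\alpha)<1$. Under the exact law, consider the event that exactly $\lfloor\rho n\rfloor$ oracles disagree with the default. Its probability is $P_0=N^{-tD(\rho\|\alpha)+o(1)}$ if the default is right, and $P_1=N^{-tD(\rho\|1-\alpha)+o(1)}$ if it is wrong. The likelihood ratio is constant on this event, so every test has error at least $\min\{(1-p)P_0,\,pP_1\}$. Since $N'P_0\to\infty$, we get

$$p^*\le N^{tD(\rho\|1-\alpha)-1+o(1)}. \tag{15}$$

For $t\le t_0$, let $\rho\uparrow1-\alpha$ in (15). For $t_0<t<t_1$, let $\rho\to\rho_t$ from above in (14) and from below in (15). For $t\ge t_1$, let $\rho\downarrow1/2$ in (14). □

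For $\alpha=1/4$, we have $t_0=2/\ln3\approx1.820$ and $t_1=2/\ln(4/3)\approx6.952$. Below $t_0$, the whole panel has the same exponent as one oracle. At $t_1$, a majority vote reaches error about $1/N$. Between the two, that vote is too unreliable to run $\mathbf A$, yet dProAL improves polynomially on $N^2$.

Unequal prices can make a mixture of oracles essential. Consider $(N,\sqrt N,N^4)$-problems. Let oracle 1 have price $1$ and noise bound $N^{-1/2}$, and let oracle 2 have price $\sqrt N$ and make no errors. Put $N_0=\lfloor N/\ln^3N\rfloor$.

- With oracle 1 alone, every test has worst-case error at least $\min(p,N^{-1/2})$. So $\kappa(p,N_0)=\infty$ for $p>1/N_0$, and Theorem 2 gives worst-case cost at least $N^{3/2-o(1)}$.
- With oracle 2 alone, $v=\sqrt N$, and Theorem 2 again gives $N^{3/2-o(1)}$.
- With both, ask oracle 1, and consult oracle 2 only when oracle 1 contradicts the default. For $p=1/(100\sqrt N)$ this test shows $\kappa(p,100N)\le3$. Theorem 1 then gives cost $O(N)$.

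The first calculation applies to any single unit-price oracle with noise bound between $N^{-0.99}$ and $1/4$. Throughout that range, the worst-case cost of $(N,N,N^4)$-problems is $N^{2+o(1)}$.

## 6 Future Directions

Unlike the learners of [Yang & Carbonell, 2009], dProAL needs the noise bounds in order to choose its test. Theorem 2 also applies when the bounds are unknown, but we have not determined the extra cost of learning a good test. We have also ignored computation, since dProAL keeps a weight for every hypothesis.

The lower bound uses a finite data space and a realizable algorithm with an exponentially large pool. It shows that the guarantee of Theorem 1 is nearly the best possible in terms of $N$, $H$ and the panel. Additional structure can help. For a nonatomic distribution and unlimited unlabeled data, querying near-duplicates can replace repeated queries [Hanneke & Yang, 2015]. It remains open whether Formula (1) still describes the worst case when the realizable algorithm uses only polynomially many unlabeled examples.
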